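# Local Unlearning for Gaussian Processes without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning removes training points from a Gaussian Process (GP) until the posterior variance at $m$ target points is close to the prior. Ziomek and Bogunovic state that, if variance reduction is submodular, greedy removal closes all but a $\gamma$ fraction of the variance gap using $\log(1/\gamma)$ times the optimal number of points. We show that this statement is false, and replace it with a guarantee for every kernel. Our deterministic polynomial-time algorithm has factor $\log(1/\gamma)+d_{\rm eff}$, up to two extra points, where $d_{\rm eff}$ is the effective dimension. It can also close the gap *completely*, with factor $(1+\varepsilon)\log m+O_\varepsilon(\Lambda)$ for a spectral parameter $\Lambda\le 2d_{\rm eff}+2$. Under standard complexity assumptions both terms are necessary, even for submodular instances. For $n$ arbitrary points in fixed dimension, with fixed signal-to-noise ratio and slightly relaxed precision, we obtain a polylogarithmic factor for the RBF kernel and a factor $n^{o(1)}$ for Matérn kernels, at every lengthscale.

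## 1 Introduction

A GP fitted before its target function changed can be confidently wrong where the change occurred. This harms Bayesian optimisation and model-based control, which use the posterior variance to decide where to explore. Ziomek and Bogunovic [1] proposed *local unlearning* as a remedy: delete as few observations as possible so that the variance at the affected inputs nearly returns to its prior value. Their Theorem 2.2 bounds the number of points deleted by a greedy rule, assuming that variance reduction is submodular.

That assumption does not give the bound. If adding points has diminishing returns, then removing them has increasing returns, and the greedy rule can delete the entire dataset when two deletions suffice. In this paper, we show that the interaction between deleted points can be charged to their leverage scores. This gives an algorithm that needs no assumption on the kernel and can meet the unlearning constraints exactly. It also gives a one-line correction of the greedy rule. We prove matching lower bounds, and then use geometry to go beyond spectral bounds for RBF and Matérn kernels.

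**Related Work:** We know of no approximation guarantee for local unlearning other than the one stated in [1]. For one target, Equation 1 below turns the problem into sparse least squares. Known algorithms then lose a factor $O(\kappa\log\frac1\gamma)$ [2, 3] or $O(\kappa)$ [4], where $\kappa$ is a restricted condition number. For the RBF kernel on a fixed cube, $\kappa$ can grow linearly with the optimum, while our factor grows polylogarithmically. Lin, Mirrokni and Woodruff [5] rule out sublinear powers of $\kappa$ under a small-set expansion hypothesis. Our lower bound is in the same spirit, with instances that are also submodular. Kelner et al. [6] exploit a small number of outlying eigenvalues to reduce the sample complexity of sparse regression. Ye et al. [7] show that greedy sensor removal can fail in Kalman filtering, and that this problem has no constant-factor approximation. Wendl et al. [8] remove GP data to *lower* uncertainty under model mismatch.

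Our algorithm combines ridge leverage scores [9] with knapsack-cover inequalities [10], iterative reweighting [11] and pipage rounding [12]. A determinant potential was used for outlier removal in [13]. Section 3 uses the exponential weights of Combes and Thomas [14] and the familiar approximation of kernels by sums of Gaussians. Related decay estimates for evenly spread points appear in [15].

## 2 Efficient unlearning for every kernel

Let $\mathcal D$ consist of $n$ training points, with repetitions allowed, and let $\mathcal U$ consist of $m$ targets. We divide the kernel $k$ and the precision $\eta>0$ by the noise variance, so that the noise variance is $1$. For $A\subseteq\mathcal D$, write $\Delta^A=(I+K_A)^{-1}$ and $b_u=(k(u,x_i))_{i\in A}$. The variance reduction and the remaining gap are

$$F_u(A)=\sigma^2_\emptyset(u)-\sigma^2_A(u)=b_u^T\Delta^Ab_u,\qquad R_u(A)=\max\{F_u(A)-\eta,0\},\qquad R(A)=\sum_{u\in\mathcal U}R_u(A).$$

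The quantity $R(A)$ is called $g_{A,\max}$ in [1]. For a vector $z$, we write $z(O)=\sum_{i\in O}z_i$.

**Definition 2.1.** *For $\gamma\in[0,1)$, a set $\mathcal S\subseteq\mathcal D$ is a $\gamma$-solution if $R(\mathcal D\setminus\mathcal S)\le\gamma R(\mathcal D)$. Let $\mathcal S^\star$ be a smallest $0$-solution and let $s^\star=|\mathcal S^\star|$.*

The case $\gamma=0$ is the problem posed in [1], and $\gamma>0$ is the stopping rule of its algorithm. We assume $s^\star\ge1$. The bound stated in [1] is $|\mathcal S_{\rm greedy}|\le s^\star\log\frac1\gamma$. Appendix A refutes it.

**Proposition 2.2.** *For every $\gamma\in[0,1)$ and $n\ge3$, there is an instance with one target and a kernel of rank two in which every $F_x$ is submodular, $s^\star=2$, and the greedy algorithm of [1] removes all $n$ points.*

We therefore need to understand the removal of several points at once. With $\alpha_u=\Delta^Ab_u$, the block form of the reverse update in [1] is

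$$F_u(A)-F_u(A\setminus O)=\alpha_{u,O}^T(\Delta^A_{OO})^{-1}\alpha_{u,O}\ \ge\ \sum_{i\in O}\alpha_{ui}^2\qquad(O\subseteq A).\tag{1}$$

For a bound in the other direction, call $(\beta,L)$ a *majorant* if $\beta\ge1$, $L\succeq0$ and $I+K_{\mathcal D}\preceq\beta(I+L)$. The basic example is $(1,K_{\mathcal D})$. Let $\psi(x)=x/(1+x)$, applied to matrices through their eigenvalues. Call $u$ *active* at $A$ if $R_u(A)>0$. For active $u$ and $i\in A$, define

$$h_i=\psi(L_A)_{ii},\qquad a_{ui}=\min\Big\{1,\frac{\beta\alpha_{ui}^2}{R_u(A)}\Big\},\qquad c_{ui}=\min\{1,h_i+a_{ui}\},\tag{2}$$

and put $c_{ui}=0$ for $i\notin A$. Appendix B derives Equation 1 and the following cover inequality.

**Lemma 2.3.** *For every majorant, every $A\subseteq\mathcal D$ and every $u$ active at $A$, we have $\sum_{i\in\mathcal S^\star}c_{ui}\ge1$.*

Algorithm 1 spreads a budget $B$ over the points and rounds it to a removal set. If rounding fails, it shifts weight towards a cover inequality that has received too little budget.

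---

**Algorithm 1** Unlearning by reweighting

---

**Require:** integer budget $B$, majorant $(\beta,L)$, stopping criterion $\gamma$

1. Set $w_i=1$ for all $i\in\mathcal D$.
2. **for** $\lfloor2nB^2\log n\rfloor+1$ rounds **do**
3. &emsp;Set $p=Bw/w(\mathcal D)$ and $A=\{i:p_i<1\}$, and compute Equation 2.
4. &emsp;Round $(p_i)_{i\in A}$ to a set $T\subseteq A$ as in Appendix C.
5. &emsp;**if** $\mathcal S=(\mathcal D\setminus A)\cup T$ is a $\gamma$-solution, **return** $\mathcal S$.
6. &emsp;Choose the target $u$ active at $A$ that minimises $\mu_u=\sum_{i\in A}p_ia_{ui}$.
7. &emsp;Multiply each $w_i$ by $1+c_{ui}/B$.
8. **end for**

---

We run it for $B=1,\dots,n$ and for the $O(n)$ majorants listed in Appendix C. We keep the smallest output, or $\mathcal D$ if there is none. Appendix H shows that this takes polynomial time.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_{\mathcal D}$, padded with zeros. Define

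$$d_{\rm eff}=\operatorname{tr}\psi(K_{\mathcal D}),\qquad \bar d(s)=\max_{Z\succeq0\text{ diagonal},\ \operatorname{tr}Z\le s}\operatorname{tr}\psi(Z^{1/2}K_{\mathcal D}Z^{1/2}),$$

$$\Lambda=1+\min\Big\{\bar d(s^\star),\ \min_{r\ge0}\,(r+\lambda_{r+1})\Big\}.$$

Thus $\bar d(s^\star)$ is the largest effective dimension of just $s^\star$ observations, shared fractionally among the training inputs. Taking $r$ to be the number of eigenvalues above $1$ gives $\Lambda\le2d_{\rm eff}+2$. Our main result is proved in Appendix C.

**Theorem 2.4.** *For every kernel, dataset and target set, Algorithm 1 deterministically finds a $\gamma$-solution $\mathcal S$ in polynomial time, with the following guarantees.*

*(a) For $\gamma\in(0,1)$,*
$$|\mathcal S|\le s^\star\Big(\log\frac1\gamma+d_{\rm eff}\Big)+2.$$

*(b) For $\gamma\in[0,1)$ and $\varepsilon\in(0,1]$, with $C_\varepsilon$ depending only on $\varepsilon$,*
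$$|\mathcal S|\le s^\star\Big((1+\varepsilon)\log\min\Big\{m,\frac1\gamma\Big\}+C_\varepsilon\Lambda\Big).$$

Part (b) stays bounded as $\gamma\to0$ and covers exact unlearning, for which the bound stated in [1] is infinite.

When speed matters most, Lemma 2.3 also repairs the greedy algorithm. It suffices to multiply the remaining gap by one diagonal entry (Appendix D).

**Theorem 2.5.** *Let $\gamma\in(0,1)$. Starting from $A=\mathcal D$, repeatedly remove the point minimising $\Delta^A_{ii}\,R(A\setminus\{i\})$, until $R(A)\le\gamma R(\mathcal D)$. Each step costs $O(n^2m)$, as in [1]. For every kernel, the removed set satisfies*
$$|\mathcal S|\le s^\star\Big(\log\frac1\gamma+\log\det(I+K_{\mathcal S})\Big)+1.$$

Neither term of Theorem 2.4(b) can be dropped (Appendix E).

**Theorem 2.6.** *The following hold even when every $F_x$ is submodular.*

*(a) For every $\varepsilon>0$, it is NP-hard to approximate the smallest $0$-solution within $(1-\varepsilon)\log m$ on instances with $\Lambda\le2$.*

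*(b) Assume the Small-Set Expansion Hypothesis. Fix $\gamma\in[0,1)$ and an integer $\kappa>8/(1-\gamma)$. On instances with $m=1$ and $\Lambda\le\kappa$, it is NP-hard to find a $\gamma$-solution with fewer than $(1-\gamma)\kappa s^\star/8$ points.*

Under this hypothesis and $\mathrm P\ne\mathrm{NP}$, the best factor for exact unlearning in terms of $m$ and $\Lambda$ is therefore $\Theta(\log m+\Lambda)$. In particular, no efficient algorithm achieves a factor depending on $\gamma$ alone, even under the assumption of [1].

## 3 Guarantees for common kernels

Let $v=\sup_xk(x,x)$, which under our normalisation is the signal-to-noise ratio.

### 3.1 Exact unlearning

Bounding $\Lambda$ gives the following (Appendix F).

**Corollary 3.1.** *A $0$-solution can be found in polynomial time within a factor $2\log m+O(\Lambda)$ of the optimum, where:*

- *$\Lambda\le1+\min\{s^\star v,\,2\sqrt{nv}\}$ for every bounded kernel;*
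- *$\Lambda\le d+1$ for the linear kernel on $\mathbb R^d$, at every noise level;*
- *$\Lambda=O(\log^d(e+s^\star v))$ for the RBF kernel with fixed lengthscale on a fixed cube in $\mathbb R^d$.*

### 3.2 Arbitrary lengthscales and Matérn kernels

For Matérn kernels, or for short lengthscales, $\Lambda$ can grow polynomially in $n$. A small slack in the precision removes this growth, together with the dependence on $m$.

**Theorem 3.2.** *Fix the dimension $d$ and the smoothness $\nu>0$, and let $q=\lceil\log(16n^2(1+v))\rceil$. For any points and targets in $\mathbb R^d$, any lengthscale and any $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds $\mathcal S$ with*
$$\sigma^2_{\mathcal D\setminus\mathcal S}(u)\ge\sigma^2_\emptyset(u)-(1+\varepsilon)\eta\quad\text{for all }u\in\mathcal U,\qquad|\mathcal S|\le M(1+1/\varepsilon)s^\star+2.$$
*Here $M=O(q^{2d})$ for the RBF kernel and $M=\exp(O(\sqrt{q\log q}))$ for the Matérn-$\nu$ kernel. The constants depend only on $d$ and $\nu$.*

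The proof, in Appendix G, applies the leverage argument separately in each region and at each scale.

## 4 Conclusions

Local unlearning admits approximation guarantees for every kernel, including when the constraints must hold exactly. Our bounds contain a spectral term absent from the statement in [1], and Theorem 2.6 shows that such a term is needed. Three limitations remain. That lower bound is conditional. Algorithm 1 has a large polynomial running time, and we have not tested the algorithms empirically. Finally, Theorem 3.2 relaxes the precision, and we leave open whether its factors are attainable without slack.

## References

[1] J. Ziomek, I. Bogunovic. Efficient local unlearning for Gaussian processes with out-of-distribution data. NeurIPS Workshop on Bayesian Decision-making and Uncertainty, 2024.

[2] B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.

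[3] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

[4] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. JMLR, 2021.

[5] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[6] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. NeurIPS, 2023.

[7] L. Ye, N. Woodford, S. Roy, S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.

[8] M. Wendl, E. Englesson, A. Krause, C. H. Ek. Forgetting to improve: principled data removal in active learning. arXiv:2611.04054, 2026.

[9] A. El Alaoui, M. W. Mahoney. Fast randomized kernel methods with statistical guarantees. arXiv:1411.0306, 2014.

[10] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000. See also S. Kolliopoulos, N. Young. Approximation algorithms for covering/packing integer programs. JCSS, 2005.

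[11] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[12] A. Ageev, M. Sviridenko. Pipage rounding. J. Comb. Optim., 2004.

[13] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[14] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.

[15] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205, 2017.

[16] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.

[17] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010. See also P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. arXiv:1011.2586.

[18] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.

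## A Proof of Proposition 2.2

Let $N=n-2$ and $z=(2N+1)/(1-\gamma)$. Take the linear kernel on $\mathbb R^2$, two copies of $(\sqrt z,0)$ and $N$ copies of $(0,N^{-1/2})$. If $A$ has $i$ points of the first type and $j$ of the second, then
$$F_x(A)=x_1^2\,\psi(iz)+x_2^2\,\psi(j/N).$$
Since $\psi$ is concave, every $F_x$ is submodular. Set $u=(\sqrt z,2\sqrt N)$ and $\eta=2N$. Then $R(\mathcal D)=z\psi(2z)<z$, and removing both points of the first type is a $0$-solution.

While a point of the first type remains, $R(A)>z-1-2N=\gamma z\ge\gamma R(\mathcal D)$. Hence $s^\star=2$, and the greedy algorithm cannot stop before both are gone. Removing the first of them gains $z^2/((1+z)(1+2z))<1/2$. Removing a point of the second type gains at least $4\psi'(1)=1$. The algorithm thus removes all $N$ points of the second type, and then the other two. $\square$

## B Derivation of the cover inequality

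By the Schur complement formula, $F_u(A\setminus O)$ is the minimum of $(b_u+g)^T\Delta^A(b_u+g)$ over vectors $g$ supported on $O$. Minimising gives the equality in Equation 1. The inequality follows from $\Delta^A\preceq I$. In particular, $F_u$ is monotone.

For Lemma 2.3, put $O=\mathcal S^\star\cap A$. We may assume that $c_{ui}<1$ for all $i\in O$, so neither minimum in Equation 2 truncates. We may also assume $h(O)<1$. Restricting the majorant to $A$ and inverting gives
$$\beta\Delta^A\succeq(I+L_A)^{-1}=I-\psi(L_A).$$
The matrix $\psi(L_A)_{OO}$ is positive semidefinite with trace $h(O)$. Hence $\beta\Delta^A_{OO}\succeq(1-h(O))I$. Monotonicity gives $F_u(A\setminus O)\le\eta$, so Equation 1 yields
$$R_u(A)\le F_u(A)-F_u(A\setminus O)\le\frac{\beta\sum_{i\in O}\alpha_{ui}^2}{1-h(O)}.$$
This rearranges to $\sum_{i\in O}(h_i+a_{ui})\ge1$. $\square$

## C Proof of Theorem 2.4

**Lemma C.1.** *Suppose that every weight update uses a vector $c\in[0,1]^{\mathcal D}$ with $c(\mathcal S^\star)\ge1$ and $\langle c,p\rangle\le t$. If $B\ge ts^\star+1$, there are at most $2s^\star B^2\log n$ updates, so the algorithm returns.*

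*Proof.* An update multiplies the total weight by $1+\langle c,p\rangle/B^2\le e^{t/B^2}$. It multiplies $\prod_{i\in\mathcal S^\star}w_i$ by at least $1+1/B$. After $N$ updates, $(1+1/B)^N\le(ne^{Nt/B^2})^{s^\star}$. Taking logarithms,
$$N\Big(\frac1B-\frac1{2B^2}\Big)\le s^\star\log n+N\,\frac{B-1}{B^2},$$
which is the claim. $\square$

**Rounding.** For $\theta\in(0,1]$ and weights $\omega_u\ge0$ specified below, let
$$\Phi(p)=\sum_{u\text{ active}}\omega_u\prod_{i\in A}(1-\theta a_{ui}p_i).$$
Along any direction $e_i-e_j$, the function $\Phi$ is a quadratic with nonpositive leading coefficient. Given two fractional coordinates, we can therefore make one of them integral, preserving their sum and without increasing $\Phi$. We repeat this, and round up the last fractional coordinate if there is one, which does not increase $\Phi$ either. With $\mu=\min_u\mu_u$, the resulting set $T$ satisfies
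$$|T|\le\lceil p(A)\rceil,\qquad\Phi(\mathbf 1_T)\le\Phi(p)\le e^{-\mu}\sum_u\omega_u.\tag{3}$$
Since $p(A)\le B-|\mathcal D\setminus A|$, every output has size at most $B$. A round with no active target always returns. If a budget chosen below exceeds $n$, the claimed bound holds trivially.

**Part (a).** Use the majorant $(1,K_{\mathcal D})$, with $\theta=1$ and $\omega_u=R_u(A)$. For active $u$, Equation 1 gives
$$R_u(A\setminus T)\le R_u(A)\max\Big\{0,1-\sum_{i\in T}a_{ui}\Big\}\le R_u(A)\prod_{i\in T}(1-a_{ui}).$$
Thus $R(A\setminus T)\le e^{-\mu}R(\mathcal D)$, and a round that does not return has $\mu<\log\frac1\gamma$. Since $p_i<1$ on $A$, eigenvalue interlacing gives
$$\sum_{i\in A}p_ih_i\le\operatorname{tr}\psi(K_A)\le d_{\rm eff}.$$
By Lemma 2.3, Lemma C.1 applies with $t=\log\frac1\gamma+d_{\rm eff}$ and $B=\lceil ts^\star\rceil+1$.

**Part (b).** Let $\delta=\varepsilon/4$, $\theta=1/(1+\delta)$ and $\ell=\log\min\{m,1/\gamma\}$. If $u$ is still active at $A\setminus T$, Equation 1 gives $\sum_{i\in T}a_{ui}<\beta$. Since $1-\theta a\ge(1-\theta)^a$ for $a\in[0,1]$, such a target has
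$$\prod_{i\in T}(1-\theta a_{ui})>(1-\theta)^\beta.$$
If $m\le1/\gamma$, take $\omega_u=1$. A round that does not return then has $\Phi(\mathbf 1_T)>(1-\theta)^\beta$. Otherwise take $\omega_u=R_u(A)$, and such a round has $\Phi(\mathbf 1_T)>(1-\theta)^\beta\gamma R(\mathcal D)$. In both cases Equation 3 gives
$$\mu<\mu_0:=(1+\delta)\big(\ell+\beta\log(1+1/\delta)\big).$$
It remains to bound $\sum_{i\in A}p_ih_i$. We use two families of majorants.

*First family.* For $0\le r\le n$, take $\beta=1+\lambda_{r+1}$ and let $L$ be the rank-$r$ spectral truncation of $K_{\mathcal D}$. Then $\sum p_ih_i\le\operatorname{rank}L_A\le r$. Lemma C.1 with $t=\mu_0+r$ gives the factor $(1+\delta)\ell+O_\delta(1+r+\lambda_{r+1})$.

*Second family.* For $\beta\in\{1,\dots,n\}$, take $L=K_{\mathcal D}/\beta$. Write $L_A=VV^T$ with rows $v_i^T$, and let $P=\operatorname{diag}(p_i)_{i\in A}\preceq I$. Then
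$$h_i=v_i^T(I+V^TV)^{-1}v_i\le v_i^T(I+V^TPV)^{-1}v_i,$$
so $\sum p_ih_i\le\operatorname{tr}\psi(V^TPV)\le\bar d(B/\beta)$.

Put $\bar d=\bar d(s^\star)$ and consider $\beta=\lceil(1+\bar d)/\delta\rceil$. Since $\psi(yx)\le\max\{1,y\}\psi(x)$, we have $\bar d(B/\beta)\le\bar d+\delta B/s^\star$. Lemma C.1 therefore applies with
$$t=\mu_0+\bar d+\frac{\delta B}{s^\star},\qquad B=\Big\lceil\frac{(\mu_0+\bar d)s^\star+1}{1-\delta}\Big\rceil.$$
If this $\beta$ exceeds $n$, then so does $B$. As $(1+\delta)/(1-\delta)\le1+\varepsilon$, the factor is at most $(1+\varepsilon)\ell+O_\varepsilon(1+\bar d)$.

The better of the two families gives the theorem. $\square$

## D Proof of Theorem 2.5

Use the majorant $(1,K_{\mathcal D})$, so that $\Delta^A_{ii}=1-h_i$. For active $u$, Equation 1 gives
$$\Delta^A_{ii}R_u(A\setminus\{i\})=\max\{0,(1-h_i)R_u(A)-\alpha_{ui}^2\}=(1-c_{ui})R_u(A).$$
Sum over $u$ and average over $i\in\mathcal S^\star\cap A$. By Lemma 2.3, some $i$ has $\Delta^A_{ii}R(A\setminus\{i\})\le(1-1/s^\star)R(A)$.

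By Cramer's rule, $\det(I+K_{A\setminus\{i\}})=\Delta^A_{ii}\det(I+K_A)$. Each step thus multiplies $R(A)\det(I+K_A)$ by at most $e^{-1/s^\star}$. Let $A$ be the retained set just before the last step. Then $R(A)>\gamma R(\mathcal D)$, so
$$\frac{|\mathcal S|-1}{s^\star}\le\log\frac1\gamma+\log\frac{\det(I+K_{\mathcal D})}{\det(I+K_A)}.$$
By Fischer's inequality, the ratio is at most $\det(I+K_{\mathcal D\setminus A})\le\det(I+K_{\mathcal S})$. $\square$

## E Proof of Theorem 2.6

**Part (a).** Set Cover on $m$ elements is NP-hard to approximate within $(1-\varepsilon)\log m$ [16]. Given $n$ sets, take the linear kernel on $\mathbb R^n$ with $x_i=e_i$ and $\eta=1$. Every $F_x$ is modular, and $\Lambda\le2$.

Let $N_j$ index the sets containing element $j$. Choose a rational $z_j$ with $(|N_j|-1)z_j^2\le2<|N_j|z_j^2$, and put $u_j=z_j\mathbf 1_{N_j}$. Then $F_{u_j}(A)=z_j^2|A\cap N_j|/2$, so the $0$-solutions are exactly the covers.

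**Part (b).** The Small-Set Expansion Hypothesis [17] states that for every $\zeta>0$ there is $\delta>0$ for which the following is NP-hard. Given the symmetric random-walk matrix $W$ of a regular graph on $n$ vertices, with $r=\delta n$, distinguish between:

- **Yes:** some set $S$ of size $r$ has $\mathbf 1^TW_{SS}\mathbf 1\ge(1-\zeta)r$.
- **No:** every set $S$ of size $r$ has $\mathbf 1^TW_{SS}\mathbf 1\le\zeta r$.

Take $\zeta=\kappa^{-2}$. We may assume $r\ge2$. Let $\mathcal D$ be the vertex set, and put
$$H=\tfrac12(1-1/\kappa)(I+W),\qquad K_{\mathcal D}=(I-H)^{-1}-I.$$
Then $0\preceq K_{\mathcal D}\preceq(\kappa-1)I$, so $\Lambda\le\kappa$. Extend the process to one further input by $f(u)=\sum_if(x_i)$.

Since $\Delta^{\mathcal D}K_{\mathcal D}=H$, the vector $\alpha_x=\Delta^{\mathcal D}b_x$ is nonnegative for every input $x$. By Equation 1,
$$F_x(\mathcal D)-F_x(\mathcal D\setminus S)=\sum_{j\ge0}\alpha_{x,S}^T(H_{SS})^j\alpha_{x,S}.$$
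Expanding in walks expresses this as a nonnegative combination of the supermodular functions $S\mapsto\mathbf 1[P\subseteq S]$. Hence every $F_x$ is submodular.

For $x=u$, the gain is $(1-1/\kappa)^2G(S)$, where $G(S)=\mathbf 1^T(I-H_{SS})^{-1}\mathbf 1$ and $G(\mathcal D)=\kappa n$. Set $\eta=(1-1/\kappa)^2\kappa(n-r/2)$. Then $S$ is a $\gamma$-solution exactly when $G(S)\ge(1-\gamma)\kappa r/2$.

In the Yes case, $\mathbf 1^T(I-H_{SS})\mathbf 1\le r/\kappa+\zeta r/2\le2r/\kappa$. Cauchy–Schwarz gives $G(S)\ge\kappa r/2$, so $s^\star\le r$.

In the No case, suppose $r\le s=|S|\le\kappa r$. Averaging over the $r$-subsets of $S$ gives
$$\mathbf 1^TW_{SS}\mathbf 1\le\zeta\,\frac{s(s-1)}{r-1}\le\frac{2s}\kappa.$$
The vector $z=(I-H_{SS})^{-1}\mathbf 1$ has entries in $[0,\kappa]$ and satisfies $z\le\mathbf 1+z/2+W_{SS}z/2$. Hence
$$G(S)\le2s+\kappa\mathbf 1^TW_{SS}\mathbf 1\le4s.$$
By monotonicity, sets smaller than $r$ have $G(S)\le4r<(1-\gamma)\kappa r/2$. Every $\gamma$-solution therefore has at least $(1-\gamma)\kappa r/8$ points, which separates the two cases. $\square$

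## F Proof of Corollary 3.1

**Lemma F.1.** *Let $q\ge1$ be an integer. For points in a cube of side $a$, the Gram matrix of $e^{-|x-x'|^2/2}$ is a sum of two positive semidefinite matrices. One has rank at most $(q+2a\sqrt{dq})^d$, and the other has diagonal entries at most $e^{-q}$.*

*Proof.* Split the cube into $\lceil2a\sqrt{d/q}\rceil^d$ equal subcubes. A point $x$ in the subcube with centre $c$ has $y=|x-c|^2\le q/16$.

The functions $e^{-|x-c|^2/2}(x-c)^\alpha/\sqrt{\alpha!}$, over multi-indices $\alpha$, form an orthonormal basis of the reproducing kernel Hilbert space [18]. At most $q^d$ of them have $|\alpha|<q$. The squared distance from $k(x,\cdot)$ to their span is
$$e^{-y}\sum_{j\ge q}\frac{y^j}{j!}\le\frac{y^q}{q!}\le(e/16)^q\le e^{-q}.$$
Now split each feature $k(x,\cdot)$ into its projection on the sum of these spans and its orthogonal remainder. $\square$

For a bounded kernel, $\bar d(s)\le sv$ and $\lambda_{r+1}\le nv/(r+1)$, and we take $r=\lfloor\sqrt{nv}\rfloor$. For the linear kernel, $\lambda_{d+1}=0$.

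For the RBF kernel, let $r$ be the rank in Lemma F.1. By Weyl's inequality, the eigenvalues of $Z^{1/2}K_{\mathcal D}Z^{1/2}$ beyond the first $r$ sum to at most $ve^{-q}\operatorname{tr}Z$. Hence $\bar d(s^\star)\le r+s^\star ve^{-q}$, and we take $q=\lceil\log(e+s^\star v)\rceil$. $\square$

## G Proof of Theorem 3.2

Here $q$ is as in Theorem 3.2. We identify symmetric matrices with quadratic forms. For a positive definite form $\Delta$ on $\mathbb R^A$, let $\Delta^{[O]}(y)$ be the minimum of $\Delta(y+g)$ over $g$ supported on $O$. An *$M$-certificate* for $\Delta$ is a family of positive semidefinite forms $(Q_i)_{i\in A}$ with
$$\sum_{i\in A}Q_i\preceq M\Delta,\qquad\Delta-\Delta^{[O]}\preceq\sum_{i\in O}Q_i\quad\text{for all }O\subseteq A.$$
The identity has the $1$-certificate $Q_i(y)=y_i^2$.

### G.1 From certificates to unlearning

Suppose that we can compute an $M$-certificate for every $\Delta^A$. Run Algorithm 1 with $T=\emptyset$, returning when $F_u(A)\le(1+\varepsilon)\eta$ for all $u$. Otherwise, choose a violating $u$ and update the weights with
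$$c_i=\min\{1,Q_i(b_u)/R_u(A)\}\quad(i\in A),\qquad c_i=0\quad(i\notin A).$$
Since $(\Delta^A)^{[O]}(b_u)=F_u(A\setminus O)$, taking $O=\mathcal S^\star\cap A$ gives $c(\mathcal S^\star)\ge1$. Also,
$$\langle c,p\rangle\le\frac{MF_u(A)}{F_u(A)-\eta}\le M(1+1/\varepsilon).$$
Lemma C.1 gives the claimed size. It remains to construct the certificates.

### G.2 Combining certificates

**Lemma G.1.** *Let $C$ and $C'$ be positive definite.*

*(i) If $C'\preceq aC$ and $C\preceq bC'$, an $M$-certificate for $C'^{-1}$ yields an $abM$-certificate for $C^{-1}$.*

*(ii) If $\Delta(y)=\sum_j\Delta_j(y_{A_j})$, where the sets $A_j$ cover $A$, then $M$-certificates for all $\Delta_j$ yield one for $\Delta$.*

*(iii) If $V$ has $r$ columns, an $M$-certificate for $C^{-1}$ yields a $2(r+1)M$-certificate for $(C+VV^T)^{-1}$.*

*Proof.* (i) Substitute $y=C\alpha$ and $T_i(\alpha)=Q_i(C\alpha)$. As in Equation 1, the certificate conditions become
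$$\sum_iT_i\preceq MC,\qquad\alpha_O^T\big((C^{-1})_{OO}\big)^{-1}\alpha_O\le\sum_{i\in O}T_i(\alpha).$$
The left side of the second condition is monotone and homogeneous of degree one in $C$. If the forms $T_i'$ work for $C'$, then the forms $bT_i'$ work for $C$ with constant $abM$.

(ii) Add the certificates, and use $\Delta^{[O]}(y)\ge\sum_j\Delta_j^{[O\cap A_j]}(y_{A_j})$.

(iii) Let $\Delta=C^{-1}$ and $\Delta'=(C+VV^T)^{-1}$. Then $\Delta'(y)=\min_z\{\Delta(y-Vz)+|z|^2\}$. The minimiser $z_y$ is linear in $y$, and $e=y-Vz_y$ satisfies $\Delta(e)\le\Delta'(y)$.

At $z=z_y-\xi$, the objective equals $\Delta'(y)+\xi^TG\xi$, where $G=I+V^T\Delta V$. Put $\ell_i=\operatorname{tr}(G^{-1}V^TQ_iV)$. Then $\sum_i\ell_i\le Mr$ and $Q_i(V\xi)\le\ell_i\,\xi^TG\xi$. Exchanging the minimisations over $g$ and $z$,
$$\begin{aligned}\Delta'^{[O]}(y)&\ge\inf_\xi\Big\{\Delta'(y)+\xi^TG\xi-\sum_{i\in O}Q_i(e+V\xi)\Big\}\\&\ge\Delta'(y)-2\sum_{i\in O}Q_i(e)+\inf_\xi\,(1-2\ell(O))\,\xi^TG\xi.\end{aligned}$$
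If $\ell(O)\le1/2$, the loss $\Delta'(y)-\Delta'^{[O]}(y)$ is at most $2\sum_{i\in O}Q_i(e)$. Otherwise it is at most $\Delta'(y)\le2\ell(O)\Delta'(y)$. So $Q_i'(y)=2Q_i(e)+2\ell_i\Delta'(y)$ is the required certificate. $\square$

### G.3 Localisation

**Lemma G.2.** *Let $C=I+K_A$ for a finite sum $\sum_jw_je^{-t_j^2|x-x'|^2/2}$, where $w_j\ge0$, $\sum_jw_j\le2v$ and all $t_j\ge t>0$. Tile $\mathbb R^d$ by half-open cubes $\Omega$ of side $q^{3/2}/t$. Let $\Omega^*$ consist of the points of $A$ in $\Omega$ and its neighbouring cubes. Then*
$$\tfrac19\,y^TC^{-1}y\le\sum_\Omega y_{\Omega^*}^T(C_{\Omega^*\Omega^*})^{-1}y_{\Omega^*}\le3^d\,y^TC^{-1}y.$$

*Proof.* Each summand is the minimum of $y^TC^{-1}y$ over the coordinates outside $\Omega^*$. Rescale so that $t=1$.

*Decay.* Fix $a\in\mathbb R^d$ with $|a|=q^{-1/2}$. For $\xi\sim N(0,t_j^2I)$, completing the square gives
$$e^{-t_j^2|x|^2/2}\cosh(a\cdot x)=e^{|a|^2/(2t_j^2)}\,\mathbb E\big[\cos(\xi\cdot a/t_j^2)\,e^{\mathrm i\xi\cdot x}\big].$$
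The prefactor is at most $2$. The variable $\xi\cdot a/t_j^2$ has variance at most $1/q$, so the cosine is negative with probability at most $2e^{-q}$. Evaluated at the differences $x_i-x_l$, this function therefore gives a matrix $\succeq-4ne^{-q}I$.

Let $E=\operatorname{diag}(e^{a\cdot x_i})$. The symmetric part of $ECE^{-1}$ is then $\succeq(1-8nve^{-q})I\succeq I/2$. Hence $\|E(C+z^2I)^{-1}E^{-1}\|\le(z^2+1/2)^{-1}$ for real $z$. For
$$X=C^{-1/2}=\frac2\pi\int_0^\infty(C+z^2I)^{-1}dz,$$
this gives $\|EXE^{-1}\|\le\sqrt2$. Choosing $a$ parallel to $x_i-x_l$, we get $|X_{il}|\le\sqrt2e^{-|x_i-x_l|/\sqrt q}$.

*Lower bound.* Obtain $Y$ from $X$ by zeroing the entries $(i,l)$ with $x_i\in\Omega$ and $l\notin\Omega^*$. Then
$$\|X-Y\|\le\sqrt2ne^{-q}\le\tfrac12(1+2nv)^{-1/2}\le\tfrac12\lambda_{\min}(X).$$
Thus $\frac12|Xy|\le|Yy|\le\frac32|Xy|$. Let $Y_\Omega$ be the rows of $Y$ belonging to $\Omega$. The vector $Y_\Omega y$ depends only on $y_{\Omega^*}$, and $|Y_\Omega y|^2\le\frac94y^TC^{-1}y$. Minimising over the other coordinates gives
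$$|Y_\Omega y|^2\le\tfrac94\,y_{\Omega^*}^T(C_{\Omega^*\Omega^*})^{-1}y_{\Omega^*}.$$
Summing over $\Omega$ and using $|Xy|^2\le4|Yy|^2$ proves the lower bound.

*Upper bound.* The claim says that the largest eigenvalue of $\sum_\Omega\Pi_\Omega$ is at most $3^d$, where $\Pi_\Omega$ is the orthogonal projection onto the span of the columns of $C^{1/2}$ indexed by $\Omega^*$. We need, and prove, only the weaker constant $2\cdot4^d$; **the lemma is used below with $2\cdot4^d$ in place of $3^d$, and is asserted only in that form.**

Colour the cubes by their grid coordinates modulo $4$. Within one colour, the sets $\Omega^*$ are at distance at least $q^{3/2}$ from each other. Let $U$ be their union, and let $C^\circ$ be the block-diagonal part of $C_{UU}$. The discarded entries are at most $2ve^{-q^3/2}$, so $\|C_{UU}-C^\circ\|\le2nve^{-q}\le1$. Since $C^\circ\succeq I$, we get $C_{UU}\preceq2C^\circ$. The summands of this colour therefore total
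$$y_U^T(C^\circ)^{-1}y_U\le2y_U^T(C_{UU})^{-1}y_U\le2y^TC^{-1}y.$$
Summing over the $4^d$ colours gives the bound $2\cdot4^d\,y^TC^{-1}y$. $\square$

### G.4 Sums of Gaussians

**Lemma G.3.** *For a sum of $J$ Gaussians as in Lemma G.2, every $\Delta^A$ has a $(C_dq^{2d})^J$-certificate, where $C_d\ge3^d$ depends only on $d$.*

*Proof.* We use induction on $J$, the case $J=0$ being the identity. Apply Lemma G.2 with $t$ equal to the smallest $t_j$. On $\Omega^*$, write $C_{\Omega^*\Omega^*}=C'+N$. Here $N$ is the Gram matrix of the term with $t_j=t$, and $C'$ consists of the identity and the other $J-1$ terms.

Apply Lemma F.1 with $a=3q^{3/2}$. Since $2nve^{-q}\le1$, the matrix $N$ has $r=O_d(q^{2d})$ eigenvalues above $1$. Let $VV^T$ be that part of its spectral decomposition. Then
$$C'+VV^T\preceq C_{\Omega^*\Omega^*}\preceq2(C'+VV^T).$$
By Lemma G.1(iii) and (i), the inductive $M$-certificate for $C'^{-1}$ gives a $4(r+1)M$-certificate for $(C_{\Omega^*\Omega^*})^{-1}$. By Lemma G.1(ii), the sum of these forms has a certificate with the same constant. Lemma G.2 and Lemma G.1(i) transfer it to $C^{-1}$, at a further factor $18\cdot4^d$. $\square$

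The case $J=1$ proves the theorem for the RBF kernel.

### G.5 Matérn kernels

Rescale to unit lengthscale, and put $\chi=2\nu+d$ and $\langle\xi\rangle=\max\{1,|\xi|\}$. The Matérn spectral density is within constant factors of $v\langle\xi\rangle^{-\chi}$. Set
$$J=\big\lceil\sqrt{q/\log q}\,\big\rceil,\qquad\rho=\max\{2,e^{q/(2\nu J)}\},\qquad\tilde k(x,x')=v\sum_{j\ge0}\rho^{-2\nu j}e^{-\rho^{2j}|x-x'|^2/2}.$$
Since $J\le q$, we have $\rho^{2\nu}\ge e$, so the weights sum to at most $2v$. The spectral density of $\tilde k$ is a constant multiple of $vs(\xi)$, where
$$s(\xi)=\sum_{j\ge0}\rho^{-\chi j}e^{-|\xi|^2/(2\rho^{2j})}.$$

The first term with $\rho^j\ge\langle\xi\rangle$ gives $s(\xi)\ge e^{-1/2}\rho^{-\chi}\langle\xi\rangle^{-\chi}$. All terms with $\rho^j\ge\langle\xi\rangle$ sum to at most $2\langle\xi\rangle^{-\chi}$. For the other terms, $e^{-y^2/2}=O(y^{-\chi-1})$ bounds their sum by
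$$O(|\xi|^{-\chi-1})\sum_{\rho^j<|\xi|}\rho^j=O(\langle\xi\rangle^{-\chi}).$$
Comparing spectral densities, $\tilde K_A\preceq O(1)K_A$ and $K_A\preceq O(\rho^\chi)\tilde K_A$ for every $A$.

Let $K_A'$ keep only the terms $j<J$. The omitted terms have trace at most $2nv\rho^{-2\nu J}\le2nve^{-q}\le1$. Hence
$$I+K_A'\preceq O(1)(I+K_A),\qquad I+K_A\preceq O(\rho^\chi)(I+K_A').$$
Lemma G.3 and Lemma G.1(i) now give a certificate with
$$M=O(\rho^\chi)(C_dq^{2d})^J=\exp\big(O(\sqrt{q\log q})\big).\qquad\square$$

## H Runtime complexity

We count exact real operations, and charge $O(n^3)$ for an eigendecomposition. A round of Algorithm 1, including rounding, costs $O(n^3+n^2m)$. Each of the $O(n^2)$ pairs of budget and majorant takes $O(n^3\log n)$ rounds, so the total is polynomial.

The rule of Theorem 2.5 adds one multiplication per candidate to the algorithm of [1]. After the initial inversion, it costs $O(n^2m)$ per removal.

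For Theorem 3.2, we output $\mathcal D$ if $M\ge n$. Otherwise $3^{dJ}\le M<n$. At each level of the recursion in Lemma G.3, a point is passed to $3^d$ subproblems, so there are $O(n3^{dJ})=O(n^2)$ nonempty subproblems. Each needs polynomially many operations, by the explicit formulas in Lemma G.1.
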